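# Two-Server Private Quantiles from Noisy Counts Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Imola et al. showed that two semi-honest, non-colluding servers can privately estimate $m$ quantiles of $n$ distinct points of $[B]$ with near-central accuracy and few secure comparisons. We give a short proof of this result through a simpler protocol, in which the servers only add noise to secret-shared counts and open them. It needs no secure comparison, no secure shuffle and no gap between the quantiles. For $\varepsilon\le1$ and $0<\delta\le 1/2$, its error under $(\varepsilon,\delta)$-differential privacy is $O\big(\log(2m)\sqrt{\log(mB)\log(1/\delta)}/(\varepsilon n)\big)$ with probability $0.8$, which implies the earlier bound. Each client sends $O(B)$ words, or $O(\log B)$ words assuming a pseudorandom generator.

## 1 Introduction

Suppose that $n$ clients each hold a sensitive number in $[B]$, and an analyst wants $m$ quantiles of these numbers. A trusted curator can release them under differential privacy (DP) with error of order $1/n$, up to logarithmic factors. If the clients randomize their own data instead, the error is of order $1/\sqrt n$. The two-server model aims for the curator's accuracy while assuming only that two servers do not collude.

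Imola, Boninsegna, Keller, Aamand, Pagh and Roy Chowdhury [1] achieved this for semi-honest servers and well-separated quantiles. Their main result (Theorems 4.1, 4.4 and 4.5 and Lemmas 4.2 and 4.3 of [1]) is a secure protocol whose output and leakage are jointly $(\varepsilon_1+\varepsilon_2+\varepsilon_3,\delta_1+\delta_2)$-DP. It makes $O(m\log^2(B)\log\log(B)/\varepsilon)$ secure comparisons, and with probability $0.8$ its error is

$$O\left(\frac{\log(mB)}{\varepsilon_3 n}+\frac{\log^3(2m)\log(1/\delta)}{\varepsilon_2 n}\right).\tag{1}$$

We write $2m$ inside the logarithm as in their equation (1), and discuss $m=1$ in Section 4. Their proof combines amplification by shuffling, local frequency oracles, padding with dummy records, continual counting, secure sorting and a secure exponential mechanism.

We obtain these guarantees, for all privacy parameters that their algorithm admits, by replacing the protocol rather than reanalyzing it. The starting observation is that (1) is a sum of two terms, so it suffices to achieve their *geometric mean*. Error of that form is what composition gives for $O(\log(mB))$ rounds of noisy counting, and that many rounds suffice for a binary search that tolerates wrong answers. Privacy then follows from the composition theorem, and the security proof needs only a subtraction. Accuracy follows from one potential argument, which we give in full.

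## 2 Background

Let $B\geq 2$, let $[B]=\{1,\dots,B\}$, and let $X=(x_1,\dots,x_n)\in[B]^n$ with $n$ public. Define

$$R(z)=|\{i:x_i\le z\}|,\qquad \mathsf{err}_{X,q}(z)=|q-R(z)/n|.$$

As in [1], the accuracy statements assume that the $x_i$ are distinct. The quantiles $q_1,\dots,q_m\in[0,1]$ are arbitrary. Set $r_j=\max\{1,\lfloor q_jn\rfloor\}$. Then $|r_j-q_jn|\le1$, and some point of $X$ has rank exactly $r_j$.

### 2.1 Cryptographic Primitives

**Shares of a threshold.** Let $N$ be a power of two. A client holding $x$ creates two keys $\kappa^0,\kappa^1$. Each key can be evaluated, deterministically and without interaction, at any public $z\in\{0,\dots,B\}$. We require that always

$$\kappa^0(z)+\kappa^1(z)=\mathbf 1[x\le z]\pmod N,$$

and that either key alone can be simulated without $x$. We use one of two constructions.

- **Plain keys.** The key $\kappa^0$ is a uniform vector in $\mathbb Z_N^{B+1}$, and $\kappa^1=(\mathbf 1[x\le z])_z-\kappa^0$. Evaluation is a table lookup. Each key is uniform, so simulation is perfect.
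- **Short keys.** Given a pseudorandom generator (PRG) with seed length $\lambda$, a distributed comparison function [2, 3] provides keys of $O((\lambda+\log N)\log B)$ bits. Generation and evaluation each take $O(\log B)$ PRG calls of output length $O(\lambda+\log N)$. Simulated keys are computationally indistinguishable from real ones. (The cited scheme shares $\mathbf 1[z<x]$, which we subtract from 1.)

Short keys serve only to lower the cost of creating, sending and storing the keys.

### 2.2 Differential Privacy

Two datasets are neighbors if they differ by replacing, adding or removing one point. Public parameters, including $n$, are held fixed. A mechanism $M$ is $(\varepsilon,\delta)$-DP if $\Pr[M(X)\in A]\le e^\varepsilon\Pr[M(X')\in A]+\delta$ for all neighbors $X,X'$ and all sets $A$.

The discrete Laplace distribution $\mathrm{DLap}(s)$ gives each $a\in\mathbb Z$ probability proportional to $e^{-|a|/s}$. It has mean zero and variance $1/(2\sinh^2(1/(2s)))\le2s^2$. Adding it independently to each coordinate of an integer vector of $\ell_1$-sensitivity 2 is $(2/s,0)$-DP, by the triangle inequality. We also use the standard composition theorem.

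**Fact 2.1** (basic composition, and [4, Propositions 1.3 and 1.4, Lemma 2.3]). *An adaptive composition of $k$ mechanisms, each $(\varepsilon_0,0)$-DP, is $(k\varepsilon_0,0)$-DP. For every $\delta\in(0,1)$ it is also $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP, where $\rho=k\varepsilon_0^2/2$.*

## 3 Proposed Protocol

**Setting.** All parties are semi-honest, and the servers $S_0$ and $S_1$ do not collude. Client $i$ sends its key $\kappa_i^b$ to $S_b$ and then leaves. Server $S_b$ can now compute $R_b(z)=\sum_i\kappa_i^b(z)$ by itself, and $R_0(z)+R_1(z)=R(z)\pmod N$.

### 3.1 Naive Approach

The servers could run one ordinary binary search per quantile, opening a noisy rank at every step. This has two drawbacks. First, one client can affect all $m$ ranks opened in a step. Second, one wrong answer can ruin a search, so the analysis pays for the largest of about $m\log B$ noise values.

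### 3.2 Our Approach

We handle the first problem by building the tree of the binary mechanism [5, 6] over the $m$ current queries, afresh in each round. Its depth is independent of $B$. We handle the second by halving the weight of candidates instead of discarding them. Each answer then needs to be accurate only with constant probability.

Fix $\varepsilon>0$, $\delta\in[0,1)$ and a failure probability $\beta\in(0,1)$. Put $D=\ln(1/\delta)$, with $D=\infty$ if $\delta=0$, and set

$$\ell=\lfloor\log_2m\rfloor+1,\qquad T=\lceil16\log_2(mB/\beta)\rceil,\qquad k=\ell T,$$

$$s=\frac2\varepsilon\min\left\{k,\sqrt{2k(D+\varepsilon)}\right\},\qquad \alpha=10s\sqrt\ell .$$

Let $N$ be the least power of two greater than $2(n+\alpha)$.

> **Algorithm 1: $\Pi_{\mathsf{Search}}$.** Both servers keep the same public weights $w_j(y)$ for $j\in[m]$ and $y\in[B]$, all initially 1.
>
> For $t=1,\dots,T$:
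> 1. For each $j$, let $z_{j,t}$ be the least $z$ with $\sum_{y\le z}w_j(y)\ge\frac12\sum_yw_j(y)$.
> 2. Compute $(a_{1,t},\dots,a_{m,t})=\mathsf{NoisyRanks}(z_{1,t},\dots,z_{m,t})$.
> 3. For each $j$:
>    - if $a_{j,t}>r_j+\alpha$, halve $w_j(y)$ for all $y\ge z_{j,t}$;
>    - if $a_{j,t}<r_j-\alpha$, halve $w_j(y)$ for all $y\le z_{j,t}$.
>
> Output $Z=(\hat z_1,\dots,\hat z_m)$, where $\hat z_j$ is the $\lceil T/2\rceil$-th smallest of $z_{j,1},\dots,z_{j,T}$.

> **Algorithm 2: $\mathsf{NoisyRanks}$.**
> 1. Sort the public queries as $u_1\le\dots\le u_m$, and put $u_0=0$. For $0\le h<\ell$, the *cells of level $h$* are the intervals $(u_{(i-1)2^h},u_{i2^h}]$ with $1\le i\le m/2^h$.
> 2. For each cell $(u,v]$, server $S_b$ draws a fresh $\eta^b\sim\mathrm{DLap}(s)$ and sends $R_b(v)-R_b(u)+\eta^b \bmod N$ to the other server. The two messages add up to the *noisy count*
> $$R(v)-R(u)+\eta^0+\eta^1 \bmod N.\tag{2}$$
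> 3. For each $p\in[m]$, write $p$ as a sum of distinct powers of two in decreasing order. The partial sums split $(0,u_p]$ into at most $\ell$ cells. The answer for $u_p$ is the sum of their noisy counts modulo $N$, represented in $(-N/2,N/2]$.

For example, $(0,u_7]=(u_0,u_4]\cup(u_4,u_6]\cup(u_6,u_7]$. Cells are indexed by $(h,i)$ and may be empty. There are fewer than $2m$ of them, and the cells of any one level are disjoint.

## 4 Formal Analysis

We use the notion of security with leakage from [1, 7]. Our ideal functionality $\mathcal F$ receives $X$, runs Algorithm 1 with the noisy counts computed directly from (2), and outputs $Z$. The leakage to $S_b$ is $\mathcal L^b=(C,H^b)$. Here $C$ lists all the noisy counts, and $H^b$ lists the noise values $\eta^b$ together with the coins used to draw them.

A protocol *securely implements $\mathcal F$ with leakage $\mathcal L$* if each server has an efficient simulator with the following property. For every $X$, the pair $(\mathsf{Sim}_b(Z,\mathcal L^b),Z)$ is indistinguishable from the pair formed by the real view of $S_b$ and the real output.

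**Theorem 4.1.** *$\Pi_{\mathsf{Search}}$ securely implements $\mathcal F$ with leakage $\mathcal L$ against either semi-honest server. Security is perfect with plain keys and computational with short keys.*

**Privacy Analysis.** The output and the leakage to either server are private together.

**Lemma 4.2.** *For each $b\in\{0,1\}$, the pair $(Z,\mathcal L^b)$ is $(\varepsilon,\delta)$-DP.*

**Utility Analysis.** The following bound holds for every $\varepsilon>0$ and any choice of quantiles.

**Theorem 4.3.** *If the points of $X$ are distinct, then with probability at least $1-\beta$, every $j\in[m]$ satisfies*

$$\mathsf{err}_{X,q_j}(\hat z_j)\le\frac1n+\frac{40}{\varepsilon n}\min\left\{\ell^{3/2}T,\ \ell\sqrt{2T(D+\varepsilon)}\right\}.$$

**Corollary 4.4.** *Suppose also that $\beta=0.2$, $0<\delta\le1/2$ and $\varepsilon=O(\log(1/\delta)+\log^{1/3}B)$. Then with probability at least $0.8$ all errors are*

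$$O\left(\frac{\log(mB)+\log^3(2m)\log(1/\delta)}{\varepsilon n}\right).$$

Taking $\varepsilon=\varepsilon_1+\varepsilon_2+\varepsilon_3$ and $\delta=\delta_1+\delta_2$ gives (1), since $\varepsilon\ge\varepsilon_2,\varepsilon_3$.

Some upper limit on $\varepsilon$ is implicit in (1), because no output has error below the distance from $q_j$ to a multiple of $1/n$. Algorithm 1 of [1] gives one parameter $\varepsilon$ to its stages, and its first stage requires $\varepsilon=O(\sqrt{\log(\log B/\delta)})$ [1, Theorem A.1]. Our range contains this one. For $m=1$, Theorem 4.3 with $\beta=0.2$ also gives error $1/n+O(\log(B)/(\varepsilon n))$, even when $\delta=0$.

**Cost Analysis.** The servers interact only in step 2 of Algorithm 2.

**Theorem 4.5.** *$\Pi_{\mathsf{Search}}$ uses no secure comparisons, multiplications, exponentiations or shuffles. Each client sends one key to each server. Each server sends fewer than $2mT$ elements of $\mathbb Z_N$, in $T$ rounds. Its local work consists of $O(nmT)$ key evaluations and additions, $O(mT^2)$ other arithmetic operations, and fewer than $2mT$ noise samples.*

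With short keys, constant $\beta$ and $m\le B$, the local work is $O(\log B)$ per client and $O(nm\log^2B)$ per server, counting a PRG call as one operation. The corresponding bounds in [1, Theorem C.1] are $O(m+\log^2B)$ and $O(nm\log^3B)$.

## 5 Related Work

The closest work is [1], from which we take the problem, the security notion and the use of continual counting over $O(m)$ intervals. Its successor Piquant$\varepsilon$ [8] builds on the slicing mechanism of [9]. It tolerates a malicious server and, for separated quantiles, has an error bound free of $\delta$. It still relies on secure partial sorting, dummy records and a secure exponential mechanism. We do not claim those two additional guarantees, and we have not compared running times in practice.

Our ingredients are all known. Secure selection by binary search on counts appears in [10], and Böhler and Kerschbaum [11] compute a private median by repeatedly selecting a subrange. Opening sums of function shares at adaptively chosen points is the approach of Boneh et al. [12] to heavy hitters. Cheng et al. [13] use such shares to compute the $k$-th ranked element.

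Searching by reweighting goes back to work on search with errors [14, 15, 16]. Our potential argument is the one used for weighted majority [17], and skipping the update when an answer is close resembles [18]. Noise-tolerant search has been applied to a single quantile under local DP by Aamand et al. [19]. Steinke and Steinke [20, Appendix A.4] discuss it as a way to avoid the union bound in private binary search.

Our contribution is to run $m$ such searches against one tree of counts per round, and to observe that this already yields the result of [1].

## A Quantile Search with Noisy Ranks

Fix one of the $m$ searches in Algorithm 1 and drop its index $j$. Call round $t$ *faulty* if $|a_t-R(z_t)|>\alpha$.

**Lemma A.1.** *Suppose that $R(y^*)=r$ for some $y^*\in[B]$, and that each round is faulty with probability at most $1/25$ conditioned on all earlier rounds. Then $\Pr[\,|R(\hat z)-r|>2\alpha\,]\le B\,2^{-T/16}$.*

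*Proof.* Let $E$ be the number of faulty rounds, and let $U$ be the number of rounds in which the weights change.

In a round that is not faulty, $a_t>r+\alpha$ implies $R(z_t)>R(y^*)$, and hence $z_t>y^*$. Likewise, $a_t<r-\alpha$ implies $z_t<y^*$. So $w(y^*)$ is halved only in faulty rounds.

By the choice of $z_t$, each of the sets $\{y\le z_t\}$ and $\{y\ge z_t\}$ carries at least half of the weight. Every change therefore multiplies the total weight by at most $3/4<2^{-1/3}$. At the end,

$$2^{-E}\le w(y^*)\le\sum_yw(y)\le B\,2^{-U/3},\qquad\text{so}\qquad U\le3E+3\log_2B .$$

The set $I=\{z\in[B]:|R(z)-r|\le2\alpha\}$ is an interval, because $R$ is monotone. If round $t$ is not faulty and changes no weight, then $z_t\in I$ by the triangle inequality. If the median $\hat z$ lies outside $I$, then so do at least half of the $z_t$. In that case

$$T/2\le E+U\le4E+3\log_2B,\qquad\text{so}\qquad 2^E\ge2^{T/8}/B .$$

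Conditioning round by round gives $\mathbb E[2^E]\le(26/25)^T\le2^{T/16}$. Markov's inequality completes the proof. ∎

## B Privacy and Utility Analysis for $\Pi_{\mathsf{Search}}$

*Proof of Lemma 4.2.* The list $H^b$ is independent of $X$, and $Z$ is a function of $C$. It therefore suffices to fix $H^b$ and show that $C$ is $(\varepsilon,\delta)$-DP.

Consider one level in one round. Its cells are disjoint and are determined by earlier noisy counts, so its vector of true counts has $\ell_1$-sensitivity at most 2. The other server's noise makes this vector $(2/s,0)$-DP. Adding the fixed noise of $S_b$ and reducing modulo $N$ are post-processing. Thus $C$ is an adaptive composition of $k=\ell T$ such mechanisms.

If $s=2k/\varepsilon$, the first part of Fact 2.1 gives $(\varepsilon,0)$-DP. Otherwise the second part applies with $\rho=2k/s^2$, and

$$\sqrt\rho=\frac{\varepsilon}{2\sqrt{D+\varepsilon}}\le\frac{\varepsilon}{\sqrt{D+\varepsilon}+\sqrt D}=\sqrt{D+\varepsilon}-\sqrt D .$$

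Hence $\rho+2\sqrt{\rho D}=(\sqrt\rho+\sqrt D)^2-D\le\varepsilon$. ∎

*Proof of Theorem 4.3.* Condition on the rounds before $t$, which determine the queries of round $t$. Then $a_{j,t}\equiv R(z_{j,t})+\xi\pmod N$, where $\xi$ is a sum of at most $2\ell$ independent $\mathrm{DLap}(s)$ variables. It has mean zero and variance at most $4\ell s^2=\alpha^2/25$.

By Chebyshev's inequality, $|\xi|\le\alpha$ with probability at least $24/25$. In that event $|R(z_{j,t})+\xi|\le n+\alpha<N/2$. So there is no wraparound, and the round is not faulty for search $j$.

Lemma A.1 therefore applies to each search. By a union bound, all $j$ satisfy $|R(\hat z_j)-r_j|\le2\alpha$ except with probability $mB\,2^{-T/16}\le\beta$. In that case $n\cdot\mathsf{err}_{X,q_j}(\hat z_j)\le1+2\alpha$, which is the stated bound. ∎

*Proof of Corollary 4.4.* We have $\ell\sqrt{2T(D+\varepsilon)}\le T+\ell^2D+\ell^2\varepsilon$ by the AM–GM inequality, and $1\le\ell^2$. So Theorem 4.3 bounds the errors by $O\big((T+\ell^2D+\ell^2\varepsilon)/(\varepsilon n)\big)$.

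By assumption $\varepsilon=O(D+T^{1/3})$ and $D\ge\ln2$. Since $\ell^2T^{1/3}\le\max\{\ell^3,T\}$, the numerator is $O(T+\ell^3D)$. Finally, $T=O(\log(mB))$ and $\ell=O(\log(2m))$. ∎

## C Security and Implementation Details

*Proof of Theorem 4.1.* By (2), the tuple $(C,H^0,H^1,Z)$ is the same function of $X$ and the servers' coins in the protocol as in $\mathcal F$. In particular, for fixed $X$ it is independent of the keys.

The view of $S_b$ can be computed from its keys and $(C,H^b)$ as follows. The list $C$ determines all queries and cells. The keys and $H^b$ then determine the messages that $S_b$ sends. Each message that it receives equals a noisy count minus the corresponding message that it sent.

The simulator performs this computation with simulated keys. For plain keys the two distributions are identical. For short keys they are indistinguishable, by replacing the $n$ independent keys one at a time. ∎

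*Proof of Theorem 4.5.* In each round a server evaluates $n$ keys at $m+1$ public points. It then draws one noise value and sends one message for each of fewer than $2m$ cells. All other steps operate on public values.

Each $w_j$ is stored as a step function with at most $T+1$ pieces. Finding its median and updating it take $O(T)$ operations on $O(T)$-bit numbers. Sorting the queries and assembling the answers take $O(m\ell)=O(mT)$ operations per round. Summing over the $T$ rounds gives the claim. ∎

The noise is sampled locally and in the clear. An efficient exact sampler for rational $s$ is given in [21]. Rounding $s$ up to a rational number at most twice as large, and adjusting $\alpha$ and $N$ accordingly, preserves privacy and at most doubles the error bound.
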